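# How far from convex is the optimal pooling of Hill estimators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tail index shared by $m$ tail dependent samples can be estimated by the weighted sum of their Hill estimators that has the least asymptotic variance. For equal sample sizes $n$ and equal effective sample sizes $k$, the weights are known to be nonnegative when $m\le3$. We show that they can be negative for every $m\ge4$, and we determine how far from convexity they can go. The weights are bounded by a function of $m$ alone, even when the covariance matrix degenerates, and the best bound is $m^{m/2+o(m)}$. Forbidding negative weights multiplies the asymptotic variance by at most $m^2/(4(m-1))$. This factor is attained with unequal effective sample sizes, and to first order with equal ones.

We then find the number of samples up to which optimal pooling is reliable. We take samples of common size $n\ge 2mk$ whose margins and bivariate copulae coincide with their tail limits at the levels used. If $m\le(1/2-\varepsilon)\log k/\log\log k$, the plug-in pooled estimator attains the optimal variance uniformly over all such distributions. If $(1/2+\varepsilon)\log k/\log\log k\le m\le k^{1/6}$, there are such distributions for which the asymptotic variance is reduced by a factor of order $m$, and yet no weights computed from the exceedance times improve on the rate of a single Hill estimator.

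*Keywords:* Anti-Hadamard matrices; Extreme values; Heavy tails; Pooling; Tail dependence

## 1. Introduction

Extreme value estimators use few observations, so it is natural to pool samples that are believed to share a tail index. The usual device is a weighted sum of the marginal Hill estimators [11]. Dematteo and Clémençon [5] optimize over convex combinations. Kinsvater et al. [13] and Daouia et al. [4] only require the weights to add up to one. For a fixed number $m$ of samples and a positive definite asymptotic covariance matrix, it is proved in [4] that estimating the optimal weights is asymptotically free.

The two approaches are compared in Section C.2 of the supplement to [4]. For equal sample sizes, equal effective sample sizes and $m\le3$, the unrestricted optimum is shown there to be a convex combination. In particular, it cannot do better than pooling independent samples. The proof uses the inequalities that describe the polytope of tail dependence matrices. These become very complicated in higher dimensions [6, 7], and convexity for $m>3$ is left open.

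We ask a quantitative question which, to our knowledge, has not been considered. Over all tail dependence structures, how large can the optimal weights be, how much is gained by letting them be negative, and how many extreme observations does it take to collect that gain?

Our first contribution concerns the asymptotic variance. We view the optimal weights as least squares coefficients in a regression on exceedance indicators. It follows that tail dependence never improves on independence, whatever $m$ is, and that the weights are bounded by a function of $m$. For fixed $m$ and no asymptotic bias, this removes the need for positive definiteness. Convexity fails from $m=4$ onwards, which answers the question of [4]. The largest possible weights are of order $m^{m/2+o(m)}$, and the largest possible gain over convex pooling is a factor $m^2/(4(m-1))$. We also construct dependence structures in which weights below $m^{m/2+o(m)}$ achieve only a bounded variance reduction, while the optimal reduction diverges with $m$.

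Our second contribution is the statistical consequence of this last fact. We consider samples of equal size, with $k$ top order statistics used in each, in an idealized class of distributions with no extreme value approximation error. Optimal pooling then attains its asymptotic variance uniformly over the class when $k\ge m^{(2+\varepsilon)m}$ and $k\to\infty$, and the exponent 2 cannot be lowered. The obstacle is not the estimation of the weights, since the failure persists when the dependence structure is known.

Several ingredients come from elsewhere. The representation of tail dependence matrices through indicator variables is in [6, 7]. The boundedness of weighted least squares solutions is classical in numerical analysis [2, 18]. The order of the largest entry in the inverse of a 0–1 matrix was found by Alon and Vu [1], who extended a construction of Håstad [10] to solve a problem of Graham and Sloane [8]. What we add to these is the construction of tail dependence structures that inherit this ill-conditioning, the sharp comparison with convex pooling, and the analysis of Hill estimators under such structures. The closest work in growing dimension that we know of is by Chen and Zhou [3]. They test the equality of tail indices with maximum-type statistics, and observe numerically that Wald tests deteriorate and that the empirical tail dependence matrix may be singular. They do not study optimal weights.

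Section 2 sets up the regression viewpoint. Section 3 quantifies the departure from convexity, and Section 4 treats a growing number of samples. Section 5 concludes. All proofs are in the Appendix.

## 2. Variance-optimal pooling as a regression problem

### 2.1. Pooled Hill estimators

Let $\boldsymbol X_i=(X_{i,1},\dots,X_{i,m})^\top$, $i\ge1$, be independent copies of a vector $\boldsymbol X$ with continuous marginal distribution functions $F_j$. Write $\overline F_j=1-F_j$, let $U_j$ be the left-continuous inverse of $1/\overline F_j$, and set
$$\overline C_{j,\ell}(u,v)=\mathbb P(\overline F_j(X_j)\le u,\ \overline F_\ell(X_\ell)\le v).$$
Sample $j$ consists of the $X_{i,j}$ with $i\le n_j$. Let $I_j$ be the set of indices of its $k_j$ largest values. We call $I_1,\dots,I_m$ the *exceedance times*. The Hill estimators and their pooled versions are
$$\widehat\gamma_j=\frac1{k_j}\sum_{i\in I_j}\log\frac{X_{i,j}}{X_{n_j-k_j:n_j,j}},\qquad \widehat\gamma(\boldsymbol\omega)=\sum_{j=1}^m\omega_j\widehat\gamma_j .$$
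A *weight vector* is any $\boldsymbol\omega\in\mathbb R^m$ with $\boldsymbol\omega^\top\mathbf 1=1$.

We use reference sequences $n$ and $k=k(n)$ such that $k\to\infty$, $k/n\to0$, $n_j/n\to\nu_j\in(0,\infty)$ and $k_j/k\to d_j\in(0,\infty)$. The design is *balanced* if $n_j=n$ and $k_j=k$ for all $j$. The standard conditions are the following.

$(\mathcal C)$ There is $\gamma>0$ such that, for each $j$ and all $x>0$,
$$\lim_{t\to\infty}\frac{U_j(tx)/U_j(t)-x^\gamma}{A_j(t)}=x^\gamma\int_1^x u^{\rho_j-1}du,$$
where $\rho_j\le0$ and $A_j$ has constant sign and tends to 0. Moreover, $\sqrt k\,A_j(n_j/k_j)\to0$.

$(\mathcal J)$ For $j\ne\ell$, the tail copula $R_{j,\ell}(x,y)=\lim_{s\to\infty}s\,\overline C_{j,\ell}(x/s,y/s)$ exists for all $x,y\ge0$.

Under these conditions, Theorem 1 of [4] states, in our normalization, that
$$\sqrt k\,(\widehat\gamma_j-\gamma)_{1\le j\le m}\xrightarrow{d}\mathcal N(\mathbf 0,\gamma^2\mathbf V),\qquad \mathbf V=\mathbf D^{-1}\mathbf G\mathbf D^{-1}. \tag{1}$$
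Here $\mathbf D=\operatorname{diag}(d_1,\dots,d_m)$, $G_{j,j}=d_j$, and
$$G_{j,\ell}=\min(\nu_j,\nu_\ell)\,R_{j,\ell}(d_j/\nu_j,d_\ell/\nu_\ell)\quad\text{for } j\neq\ell .$$
The matrix $\mathbf V$ depends only on the copula and the design. In the balanced design, $\mathbf V=\mathbf G$ is the matrix of tail dependence coefficients $R_{j,\ell}(1,1)$.

### 2.2. Exceedance patterns

A *pattern* is a nonempty subset $S$ of $[m]=\{1,\dots,m\}$, thought of as the set of samples that are extreme at a given time. We write $\mathbf 1_S$ for its indicator vector and $x(S)=\sum_{j\in S}x_j$. A *pattern measure* is a family $\mu=(\mu_S)$ of nonnegative masses such that each $j$ lies in a pattern of positive mass. We associate with it
$$\boldsymbol d=\sum_S\mu_S\mathbf 1_S,\qquad \mathbf G=\sum_S\mu_S\mathbf 1_S\mathbf 1_S^\top,\qquad \theta=\sum_S\mu_S, \tag{2}$$
and the matrix $\mathbf V$ of (1). The measure is *balanced* if $\boldsymbol d=\mathbf 1$.

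Each pattern measure defines a distribution. Draw $S$ with probabilities $\mu_S/\theta$ and, independently, two independent standard uniform variables $\Xi,\Xi'$. Then set
$$X_j=\Xi^{-\gamma}\ \text{ if } j\in S,\qquad X_j=\Xi'\ \text{ otherwise.} \tag{3}$$
The next result is essentially known from [6, 7], which treat the balanced case.

**Proposition 1.** *Under $(\mathcal J)$, the pair $(\boldsymbol d,\mathbf G)$ of Section 2.1 has the form (2) for some pattern measure. Conversely, every pair (2) arises from model (3) with $n_j=n$ and $k_j/k\to d_j$.*

We may therefore argue entirely in terms of pattern measures. With $\mathbf G^+$ the Moore–Penrose inverse, define
$$\boldsymbol\beta=\mathbf G^+\boldsymbol d,\qquad M=\boldsymbol\beta^\top\boldsymbol d,\qquad \boldsymbol\omega^\star=\mathbf D\boldsymbol\beta/M. \tag{4}$$
The vector $\boldsymbol\beta$ minimizes $\sum_S\mu_S(1-\beta(S))^2$. In other words, it regresses the constant 1 on the exceedance indicators. If $\mathbf V$ is positive definite, then $\boldsymbol\omega^\star=\mathbf V^{-1}\mathbf 1/(\mathbf 1^\top\mathbf V^{-1}\mathbf 1)$ is the variance-optimal vector of [4, 13].

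Let $\alpha_r$ be the largest absolute value of an entry of $\mathbf A^{-1}$, over all invertible $r\times r$ matrices $\mathbf A$ with entries in $\{0,1\}$. This sequence is nondecreasing, and $\alpha_r\le r^{r/2}$ by Hadamard's inequality. Alon and Vu [1] proved that
$$\alpha_r=r^{(1/2+o(1))r}\quad\text{as } r\to\infty. \tag{5}$$

**Theorem 1.** *For any pattern measure on $[m]$, the following hold.*

1. *The minimum of $\boldsymbol\omega^\top\mathbf V\boldsymbol\omega$ over weight vectors is $1/M$. It is attained at $\boldsymbol\omega^\star$, and $\mathbf V\boldsymbol\omega^\star=M^{-1}\mathbf 1$.*
2. *We have $\max_jd_j\le M\le\theta\le\sum_jd_j$, and $M=\sum_jd_j$ if and only if $\mathbf V$ is diagonal.*
3. *We have $\|\boldsymbol\omega^\star\|_1\le m^2\alpha_m$.*

In the balanced design, $M$ is thus the effective number of independent samples, and it never exceeds $m$.

To estimate the weights, let $k\widehat\mu_S$ be the number of times $i$ for which $\{j:i\in I_j\}=S$. This is a pattern measure, with $\widehat G_{j,\ell}=|I_j\cap I_\ell|/k$. Let $\widehat M$ and $\widehat{\boldsymbol\omega}$ be the corresponding quantities (4). In the balanced design, $\widehat{\boldsymbol\omega}$ is the estimator of [4] whenever $\widehat{\mathbf G}$ is invertible.

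**Corollary 1.** *Let $m$ be fixed and assume $(\mathcal C)$ and $(\mathcal J)$. Whether or not $\mathbf V$ is positive definite, $\widehat M\xrightarrow{\mathbb P}M$ and*
$$\sqrt k\,(\widehat\gamma(\widehat{\boldsymbol\omega})-\gamma)\xrightarrow{d}\mathcal N(0,\gamma^2/M).$$

**Remark 1** (On general pooling problems). Theorem 1 fails for arbitrary correlation matrices. For the $3\times3$ matrix with entries $\cos((j-\ell)\eta)$ and small $\eta>0$, the unique optimal weight vector is $(1,-2\cos\eta,1)^\top/(2-2\cos\eta)$. It gives zero variance and is unbounded as $\eta\to0$.

## 3. Departures from convexity

### 3.1. The size of the optimal weights

Let $W_m$ be the supremum of $\|\boldsymbol\omega^\star\|_1$ over all balanced pattern measures on $[m]$ with $\mathbf V$ positive definite. The optimal combination is always convex exactly when $W_m=1$.

**Theorem 2.** *We have $W_m=1$ if and only if $m\le3$. For $m\ge3$,*
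$$\tfrac12\,\alpha_{m-2}\le W_m\le m^2\alpha_m .$$
*In particular, $W_m=m^{m/2+o(m)}$ as $m\to\infty$.*

**Remark 2** (The case $m=4$). Give mass $1/3$ to each of $\{1\}$, $\{2\}$, $\{3\}$ and to each of their complements in $[4]$. Then
$$\mathbf V=\frac13\begin{pmatrix}3&1&1&2\\1&3&1&2\\1&1&3&2\\2&2&2&3\end{pmatrix},\qquad \boldsymbol\omega^\star=\frac12\begin{pmatrix}1\\1\\1\\-1\end{pmatrix},\qquad M=2 .$$
The fourth Hill estimator is subtracted, although the design is balanced and all correlations are positive.

### 3.2. The price of convexity

Let $1/M_+$ be the minimum of $\boldsymbol\omega^\top\mathbf V\boldsymbol\omega$ over weight vectors with nonnegative entries. Then $M/M_+$ is the factor by which the asymptotic variance grows when convexity is imposed, as in [5].

**Theorem 3.** *For $m\ge2$ and any pattern measure on $[m]$,*
$$\frac M{M_+}\le\frac{m^2}{4(m-1)} .$$
*Equality is attained with $\mathbf V$ positive definite and $\boldsymbol d=(1,\dots,1,1/2)^\top$. Over balanced pattern measures with $\mathbf V$ positive definite, the supremum of $M/M_+$ is $m/4+\mathrm O(\sqrt m)$ as $m\to\infty$.*

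**Remark 3** (Link with magnitude and diversity). In the balanced case, $M$ and $M_+$ are the magnitude and the maximum diversity of the matrix $\mathbf V$ in the sense of [14, 15]. Theorem 3 gives their largest ratio over tail dependence matrices, to first order. The upper bound refines a Kantorovich-type argument [9].

### 3.3. Large weights can be indispensable

Theorem 2 leaves open the possibility that moderate weights always come close to the optimal variance. The next result rules this out.

**Theorem 4.** *Let $m$ and $b$ be positive integers such that $r=m-3b-3\lceil\log_2m\rceil-2\ge1$. There is a balanced pattern measure on $[m]$ with the following properties.*

1. *The matrix $\mathbf V$ is positive definite, $\theta=2b+2$, and every positive mass is at least $1/(16m)$.*
2. *The optimal variance satisfies $1/M\le2/b$.*
3. *Every weight vector with $\|\boldsymbol\omega\|_\infty\le\alpha_r$ satisfies $\boldsymbol\omega^\top\mathbf V\boldsymbol\omega\ge1/50$.*

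**Remark 4** (On the choice of $b$). With $b=\lfloor m/\log m\rfloor$, the optimal variance tends to 0, while weights bounded by $\alpha_r=m^{m/2+o(m)}$ cannot bring it below $1/50$. With $b=\lfloor\delta m\rfloor$ and $0<\delta<1/3$, the optimal variance is of order $1/m$, as for independent samples, and the bound on the weights is $m^{(1-3\delta)m/2+o(m)}$. No pattern of positive mass is rare in these examples.

## 4. The case of a growing number of samples

We now let $m=m(n)$ and work in the balanced design. To separate the question of weights from that of extreme value bias, we remove the latter. Fix $\gamma>0$. Let $\mathcal P_n$ be the class of distributions on $\mathbb R^m$ with continuous margins that satisfy $(\mathcal J)$ and are such that:

- for each $j$, there is $c_j>0$ with $U_j(t)=c_jt^\gamma$ for all $t\ge n/(2k)$;
- for each $j\ne\ell$, $\overline C_{j,\ell}(u,v)=R_{j,\ell}(u,v)$ for all $u,v\le2k/n$.

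No condition is placed on $\mathbf V$.

**Theorem 5.** *Consider the balanced design with $k\to\infty$ and $n\ge2mk$. Fix $\varepsilon\in(0,1/2)$ and set $\kappa=\log k/\log\log k$.*

1. *Assume that $m\le(1/2-\varepsilon)\kappa$. Then, along every sequence of distributions in $\mathcal P_n$,*
$$\widehat M/M\xrightarrow{\mathbb P}1\quad\text{and}\quad\sqrt{kM}\,(\widehat\gamma(\widehat{\boldsymbol\omega})-\gamma)\xrightarrow{d}\mathcal N(0,\gamma^2).$$
2. *Assume that $(1/2+\varepsilon)\kappa\le m\le k^{1/6}$. Then there are $c=c(\varepsilon)>0$ and distributions in $\mathcal P_n$, with $\mathbf V$ positive definite and $M\ge cm$ for large $n$, that have the following property. For every sequence of weight vectors $\widetilde{\boldsymbol\omega}$ that depend on the data only through $(I_1,\dots,I_m)$, and every $x>0$,*
$$\limsup_{n\to\infty}\ \mathbb P\left(\sqrt k\,|\widehat\gamma(\widetilde{\boldsymbol\omega})-\gamma|\le\gamma x\right)\le30x .$$
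*In particular, $\sqrt{kM}\,|\widehat\gamma(\widetilde{\boldsymbol\omega})-\gamma|\xrightarrow{\mathbb P}\infty$.*

**Remark 5** (On the weights covered). In statement 2, the rule $\widetilde{\boldsymbol\omega}$ may depend on the true distribution. The statement applies to $\boldsymbol\omega^\star$, to $\widehat{\boldsymbol\omega}$, and to any constrained or regularized weights computed from $\widehat{\mathbf G}$. None of them improves on the rate $k^{-1/2}$ of a single Hill estimator, although the first-order formula (1) suggests the rate $(km)^{-1/2}$.

**Remark 6** (Origin of the threshold). The covariance matrix in (1) describes only the linear parts of the Hill estimators. Their random thresholds add remainders of the Bahadur–Kiefer order $k^{-3/4}$ [12]. Weights that cancel the linear parts amplify these remainders. Balancing $m^{m/2}k^{-3/4}$ against $k^{-1/2}$ gives $k\approx m^{2m}$, that is, $m\sim\kappa/2$.

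**Remark 7** (On the scope of the lower bound). Statement 2 is a limitation of weighted sums of Hill estimators, and it is not an information bound. In model (3), which is the one used in the proof, $\max_jX_j$ is exactly Pareto. Its Hill estimator based on $\lfloor k\theta\rfloor$ order statistics has variance $\gamma^2/\lfloor k\theta\rfloor$.

## 5. Discussion

The constraints on tail dependence matrices have two effects on pooling. They keep the optimal weights bounded, so that singularity is harmless for fixed $m$. But the bound grows superexponentially, and weights of that order may be needed for any unbounded variance reduction. A guarantee for optimal pooling that goes beyond $m\approx\log k/(2\log\log k)$ must therefore restrict the dependence structure.

These are worst-case results, and the extremal structures are specially built. We do not know how large the optimal weights can be within standard parametric families, such as the Hüsler–Reiss family. We have also not treated weights that minimize the asymptotic mean squared error, whose estimation uses more than the exceedance times.

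## Appendix A: Proofs

### A.1. Auxiliary results

The first lemma is Jacobi's formula for least squares, see [2].

**Lemma A.1.** *Let $\mathbf A$ be a 0–1 matrix with $r$ linearly independent columns, and let $\mathbf P$ be diagonal with positive diagonal entries. The solution of $\mathbf A^\top\mathbf P\mathbf A\boldsymbol x=\mathbf A^\top\mathbf P\mathbf 1$ satisfies $\|\boldsymbol x\|_\infty\le r\alpha_r$.*

*Proof.* Let $\mathbf A^{(j)}$ be $\mathbf A$ with column $j$ replaced by $\mathbf 1$. For a set $B$ of $r$ rows, let $\mathbf A_B$ be the corresponding submatrix and let $p_B$ be the product of the corresponding diagonal entries of $\mathbf P$. Cramer's rule and the Cauchy–Binet formula give
$$x_j=\frac{\sum_Bp_B\det(\mathbf A_B)\det(\mathbf A_B^{(j)})}{\sum_Bp_B\det(\mathbf A_B)^2}.$$
Hence $\boldsymbol x$ is a convex combination of the vectors $\mathbf A_B^{-1}\mathbf 1$ with $\mathbf A_B$ invertible. Their entries are at most $r\alpha_r$ in absolute value. □

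**Lemma A.2.** *If $Y$ is a finite linear combination of independent unit exponential variables, with variance $\sigma^2>0$, then $\mathbb P(|Y-y|\le z)\le2z/\sigma$ for all $y\in\mathbb R$ and $z>0$.*

*Proof.* The density of $Y$ is log-concave, as a convolution of log-concave densities. A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ [16, Lemma 5.5(a)]. □

The third lemma is a quantitative form, within $\mathcal P_n$, of the linearization used in [3, 4, 17]. Set
$$Y_{i,j}=\log\frac{k}{n\overline F_j(X_{i,j})},\qquad Z_{i,j}=(Y_{i,j}-1)\mathbb 1\{Y_{i,j}>0\},\qquad \boldsymbol\xi=\frac1{\sqrt k}\sum_{i=1}^n\boldsymbol Z_i .$$

**Lemma A.3.** *In the balanced design with $k\to\infty$ and $n\ge2k$, the following hold uniformly over $\mathcal P_n$ and over $j,\ell$.*

1. *$\mathbb E\boldsymbol\xi=\mathbf 0$, $\operatorname{Cov}(\boldsymbol\xi)=\mathbf V$ and $\mathbb EZ_{i,j}^4=9k/n$.*
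2. *$\mathbb E(\widehat G_{j,\ell}-G_{j,\ell})^2\le9/k$.*
3. *For fixed $\eta\in(0,1/2)$, we have $\mathbb P\big(|\widehat\gamma_j/\gamma-1-\xi_j/\sqrt k|>k^{-3/4+\eta}\big)=\mathrm O(k^{-\eta})$.*

*Proof.* We have $\mathbb P(Y_{i,j}>s)=(k/n)e^{-s}$ for $s\ge-\log2$, which gives the marginal moments in statement 1. For $j\ne\ell$, write
$$Z_{i,j}=\int_0^\infty\mathbb 1\{Y_{i,j}>s\}\,ds-\mathbb 1\{Y_{i,j}>0\}.$$
Since $R=R_{j,\ell}$ is homogeneous of degree 1,
$$\frac nk\,\mathbb EZ_{i,j}Z_{i,\ell}=\int_0^\infty\!\!\int_0^\infty R(e^{-s},e^{-s'})\,ds\,ds'-\int_0^\infty\{R(e^{-s},1)+R(1,e^{-s})\}\,ds+R(1,1).$$
Split the double integral along $s=s'$ and use homogeneity again. It equals the single integral, so the right-hand side is $R(1,1)$.

Let $K_j(s)=\#\{i:Y_{i,j}>s\}$. The count $\#\{i:Y_{i,j}>0,\ Y_{i,\ell}>0\}$ has mean $kG_{j,\ell}$ and variance at most $k$. The sets $I_j$ and $\{i:Y_{i,j}>0\}$ are nested, so this count differs from $k\widehat G_{j,\ell}$ by at most $|K_j(0)-k|+|K_\ell(0)-k|$. Each of these two terms has second moment at most $k$. Statement 2 follows from Minkowski's inequality.

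Let $\tau_j$ be the $(k+1)$th largest of the $Y_{i,j}$, and set $\delta=k^{-1/2+\eta}$. Chebyshev's inequality applied to $K_j(\pm\delta)$ gives $\mathbb P(|\tau_j|>\delta)=\mathrm O(k^{-2\eta})$. On the event $|\tau_j|\le\delta$, and for $k$ large, we have $k\widehat\gamma_j/\gamma=\int_{\tau_j}^\infty K_j(s)\,ds$ and $K_j(\tau_j)=k$. Therefore
$$k\,(\widehat\gamma_j/\gamma-1-\xi_j/\sqrt k)=\mathcal M(\tau_j)-\mathcal M(0),$$
where
$$\mathcal M(s)=K_j(-\delta)-K_j(s)-\int_{-\delta}^sK_j(u)\,du .$$
On $[-\delta,\infty)$, $K_j$ is a pure death process with unit individual rates. Hence $\mathcal M$ is a martingale with $\mathbb E\mathcal M(\delta)^2=k(e^\delta-e^{-\delta})\le3k\delta$. By Doob's inequality, $\sup_{|s|\le\delta}|\mathcal M(s)|$ exceeds $k^{1/4+\eta}/2$ with probability $\mathrm O(k^{-\eta})$. □

### A.2. Main results

**Proof of Proposition 1.** Let $S_i^0=\{j:i\le n_j,\ \overline F_j(X_{i,j})\le k_j/n_j\}$ and $\mu_S^{(n)}=k^{-1}\sum_i\mathbb P(S_i^0=S)$ for $S\ne\emptyset$. Then $\sum_{S\ni j}\mu_S^{(n)}=k_j/k$, and for $j\ne\ell$,
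$$\sum_{S\supset\{j,\ell\}}\mu_S^{(n)}=\frac{\min(n_j,n_\ell)}k\,\overline C_{j,\ell}(k_j/n_j,k_\ell/n_\ell)\to G_{j,\ell}.$$
This convergence uses $(\mathcal J)$ and the Lipschitz continuity of copulae. Any subsequential limit of the bounded sequence $\mu^{(n)}$ is a suitable pattern measure.

Conversely, in model (3), $\overline F_j(x)=(d_j/\theta)x^{-1/\gamma}$ for $x\ge1$, and
$$\overline C_{j,\ell}(u,v)=G_{j,\ell}\min(u/d_j,v/d_\ell)\quad\text{for } u\le d_j/\theta,\ v\le d_\ell/\theta. \tag{A.1}$$
Hence $R_{j,\ell}(d_j,d_\ell)=G_{j,\ell}$. □

**Proof of Theorem 1.** The range of $\mathbf G$ is spanned by the $\mathbf 1_S$ with $\mu_S>0$, so it contains $\boldsymbol d$. Thus $\mathbf G\boldsymbol\beta=\boldsymbol d$ and $M=\boldsymbol\beta^\top\mathbf G\boldsymbol\beta$. The concave function
$$\varphi(\boldsymbol x)=2\boldsymbol x^\top\boldsymbol d-\boldsymbol x^\top\mathbf G\boldsymbol x=\sum_S\mu_S\{1-(1-x(S))^2\} \tag{A.2}$$
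has maximum $M$, attained at $\boldsymbol\beta$. It follows that
$$d_j=\varphi(\mathbf 1_{\{j\}})\le M\le\theta\le\sum_S|S|\mu_S=\sum_jd_j .$$
Equality in the last inequality forces all the mass onto singletons, that is, $\mathbf G=\mathbf D$. In that case $M=\sum_jd_j$. This proves statement 2.

The vector $\boldsymbol\omega^\star$ is a weight vector, and $\mathbf V\boldsymbol\omega^\star=\mathbf D^{-1}\mathbf G\boldsymbol\beta/M=M^{-1}\mathbf 1$. For any weight vector $\boldsymbol\omega$, we deduce that
$$\boldsymbol\omega^\top\mathbf V\boldsymbol\omega=1/M+(\boldsymbol\omega-\boldsymbol\omega^\star)^\top\mathbf V(\boldsymbol\omega-\boldsymbol\omega^\star), \tag{A.3}$$
which proves statement 1.

Consider the 0–1 matrix with rows $\mathbf 1_S^\top$, $\mu_S>0$, and select a maximal linearly independent set of its columns. By Lemma A.1, $\varphi$ has a maximizer supported on these columns whose entries are at most $m\alpha_m$ in absolute value. Since $\boldsymbol\beta$ is the maximizer of least Euclidean norm,
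$$\|\boldsymbol\beta\|_1\le\sqrt m\,\|\boldsymbol\beta\|_2\le m^2\alpha_m .$$
Finally, $|\omega_j^\star|=d_j|\beta_j|/M\le|\beta_j|$. □

**Proof of Corollary 1.** Set $L=m^2\alpha_m$ and $\Delta=L^2\max_{j,\ell}|\widehat V_{j,\ell}-V_{j,\ell}|$. Theorem 1 applies to both $\mu$ and $\widehat\mu$, so both $\boldsymbol\omega^\star$ and $\widehat{\boldsymbol\omega}$ have $\ell^1$ norm at most $L$. Hence
$$1/\widehat M\le\boldsymbol\omega^{\star\top}\widehat{\mathbf V}\boldsymbol\omega^\star\le1/M+\Delta,\qquad 1/M\le\widehat{\boldsymbol\omega}^\top\mathbf V\widehat{\boldsymbol\omega}\le1/\widehat M+\Delta .$$
Together with (A.3), this gives the deterministic bounds
$$|1/\widehat M-1/M|\le\Delta,\qquad(\widehat{\boldsymbol\omega}-\boldsymbol\omega^\star)^\top\mathbf V(\widehat{\boldsymbol\omega}-\boldsymbol\omega^\star)\le2\Delta. \tag{A.4}$$

The count $\#\{i:\{j,\ell\}\subset S_i^0\}$ has mean $k(G_{j,\ell}+o(1))$ and variance $\mathrm O(k)$. As in Lemma A.3, it differs from $|I_j\cap I_\ell|$ by $\mathrm O_{\mathbb P}(\sqrt k)$. Thus $\Delta\xrightarrow{\mathbb P}0$, and so $\widehat M\xrightarrow{\mathbb P}M$.

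The vector $\widehat{\boldsymbol\omega}-\boldsymbol\omega^\star$ is bounded, and by (A.4) its projection on the range of $\mathbf V$ tends to 0 in probability. By (1), the vector $\sqrt k(\widehat\gamma_j-\gamma)_j$ is tight, and its projection on the kernel of $\mathbf V$ tends to 0 in probability. The inner product of these two vectors is $\sqrt k(\widehat\gamma(\widehat{\boldsymbol\omega})-\widehat\gamma(\boldsymbol\omega^\star))$, which is therefore $o_{\mathbb P}(1)$. Conclude by (1). □

In the constructions below, we use the fact that $\mathbf G$ is positive definite if and only if the equations $x(S)=0$, for all $S$ with $\mu_S>0$, force $\boldsymbol x=\mathbf 0$.

For $r\ge1$, we fix an invertible $r\times r$ matrix $\mathbf A$ with entries in $\{0,1\}$, and indices $p,q$ such that $|(\mathbf A^{-1})_{p,q}|=\alpha_r$. We let $Q_1,\dots,Q_r\subset[r]$ be the supports of the rows of $\mathbf A$, and $\boldsymbol e_q$ the $q$th unit vector.

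**Proof of Theorem 2.** For $m\le3$, nonnegativity of $\boldsymbol\omega^\star$ is proved in Section C.2 of the supplement to [4].

In the example of Remark 2, $\mathbf G$ is positive definite, and $\boldsymbol\beta=(1,1,1,-1)^\top$ satisfies $\beta(S)=1$ on all six patterns. It therefore maximizes (A.2). For $m>4$, add the singletons $\{5\},\dots,\{m\}$ with unit masses. This leaves $\beta_4=-1$, so $W_m>1$ for all $m\ge4$.

The upper bound on $W_m$ is Theorem 1. For the lower bound, let $r=m-2$ and define
$$S_q=Q_q,\qquad S_i=Q_i\cup\{r+1\}\ \ (i\le r,\ i\ne q),\qquad S_{r+1}=\{r+1\}.$$
Give mass $1/(r+1)$ to each $S_i$ and to each $[m]\setminus S_i$. This measure is balanced, and $\theta=2$. If $x(S)=0$ on all these patterns, then successively $x_{r+1}=0$, $x_1=\dots=x_r=0$ and $x_m=0$. Hence $\mathbf G$ is positive definite.

Take $(\beta_1,\dots,\beta_r)^\top=\mathbf A^{-1}\boldsymbol e_q$ and $\beta_{r+1}=1$, and choose $\beta_m$ so that $\beta([m])=2$. Then $\beta(S)=1$ on every pattern of positive mass. So this vector maximizes (A.2), $M=2$, and $|\omega_p^\star|=\alpha_r/2$. The last assertion follows from (5). □

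**Proof of Theorem 3.** *Upper bound.* If $\boldsymbol\beta\ge\mathbf 0$, then $M=M_+$ and there is nothing to prove. Otherwise, the set $J=\{j:\beta_j>0\}$ has cardinality $s\in\{1,\dots,m-1\}$. Let $\theta_J$ be the total mass of the patterns that meet $J$. The other patterns have $\beta(S)\le0$ and contribute nonpositive terms to (A.2). Hence $M\le\theta_J$.

For any nonzero $\boldsymbol x\ge\mathbf 0$,
$$\varphi(\boldsymbol x)\le(\boldsymbol x^\top\boldsymbol d)^2/(\boldsymbol x^\top\mathbf G\boldsymbol x)\le M_+ .$$
Take $\boldsymbol x=2\,\mathbf 1_J/(s+1)$. Then $|1-x(S)|\le(s-1)/(s+1)$ if $S$ meets $J$, and $x(S)=0$ otherwise. Thus $M_+\ge4s\,\theta_J/(s+1)^2$, and
$$\frac M{M_+}\le\frac{(s+1)^2}{4s}\le\frac{m^2}{4(m-1)}.$$

*Equality.* Give mass $1/2$ to $[m]$ and to each of $\{1\},\dots,\{m-1\}$. Then $\mathbf G$ is positive definite and $\boldsymbol d=(1,\dots,1,1/2)^\top$. The vector $(1,\dots,1,2-m)^\top$ sums to 1 on every pattern of positive mass, so $M=\theta=m/2$. A convex weight vector with $\omega_m=a$ satisfies
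$$\boldsymbol\omega^\top\mathbf V\boldsymbol\omega\ge\frac{(1+a)^2}2+\frac{(1-a)^2}{2(m-1)}\ge\frac m{2(m-1)} .$$
Therefore $M/M_+\ge m^2/(4(m-1))$.

*Balanced case.* For large $m$, let $s=\sqrt m+\mathrm O(1)$ be an odd integer. Split $[m]$ into a set $B$ of size $b=m-s-2$, two points $u_1,u_2$, and points $v_\ell$ indexed by $\ell\in\mathbb Z/s\mathbb Z$. Give mass $1/2$ to each singleton in $B$. Give mass $1/(2s)$ to each of
$$[m]\setminus\{v_\ell\},\qquad\{u_i,v_\ell,v_{\ell+1},\dots,v_{\ell+(s-1)/2}\}\qquad(i=1,2,\ \ \ell\in\mathbb Z/s\mathbb Z).$$
This measure is balanced. For instance, $v_\ell$ receives mass $(s-1)/(2s)+(s+1)/(2s)=1$.

Suppose that $x(S)=0$ on all these patterns, and put $y=x([m])$. Then $\boldsymbol x$ vanishes on $B$, $x_{v_\ell}=y$ and $x_{u_i}=-(s+1)y/2$. Summing gives $y=-y$, so $\boldsymbol x=\mathbf 0$ and $\mathbf G$ is positive definite.

Consider the weight vector equal to $2/b$ on $B$, to 1 at each $v_\ell$, and to $-(s+1)/2$ at each $u_i$. It sums to 0 on every pattern of positive mass other than the singletons, and it has variance $2/b$. Thus $M\ge b/2$. For convex weights, Jensen's inequality gives
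$$\boldsymbol\omega^\top\mathbf V\boldsymbol\omega\ge\frac1{2s}\sum_\ell(1-\omega_{v_\ell})^2\ge\frac12\Big(1-\frac1s\Big)^2 .$$
Hence $M/M_+\ge(b/4)(1-1/s)^2=m/4-\mathrm O(\sqrt m)$. □

**Proof of Theorem 4.** The idea is to let three large groups of samples share common shocks. Cancelling these shocks requires a weight close to $-1$ on one further sample $a_0$. A doubling chain then passes this requirement to the ill-conditioned matrix $\mathbf A$.

*Construction.* Let $t=\lceil\log_2m\rceil$, and note that $r\ge1$ implies $t\ge4$. Split $[m]$ into three sets $B_1,B_2,B_3$ of size $b$ and a set
$$H=[r]\cup\{a_0,\dots,a_t\}\cup\{u_s,v_s:0\le s<t\}\cup\{*\}$$
of size $r+3t+2$. Let $\mathcal F$ consist of the following subsets of $H$, with coefficients $y_S$:

- the sets $\{a_s,u_s\}$, $\{a_s,v_s\}$ and $\{u_s,v_s,a_{s+1}\}$ for $0\le s<t$, with $y_S=2^{-s-1}$;
- the sets $Q_i$ for $i\ne q$, and the set $Q_q\cup\{a_t\}$, with $y_S=2^{-t}$.

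Then $Y=\sum_{S\in\mathcal F}y_S\le3+r2^{-t}\le4$. Define the masses as follows:

- $y_S/(2Y)$ for both $S$ and $H\setminus S$, for each $S\in\mathcal F$;
- $1/4$ for both $C_1=B_1\cup\{a_0\}$ and $C_2=B_2\cup\{a_0\}$;
- $1/2$ for $C_3=B_3\cup(H\setminus\{a_0\})$;
- $3/4$ for each singleton in $B_1\cup B_2$, and $1/2$ for each singleton in $B_3$.

Each point of $H$ receives mass $1/2$ from the first item and $1/2$ from $C_1,C_2,C_3$. Each point of $B_1\cup B_2\cup B_3$ also receives total mass 1. The measure is therefore balanced. Moreover $\theta=2b+2$, and every positive mass is at least $2^{-t}/8\ge1/(16m)$.

Suppose that $x(S)=0$ on all patterns of positive mass. Then $\boldsymbol x$ vanishes successively on $B_1\cup B_2\cup B_3$, at $a_0$, at all the $u_s,v_s,a_{s+1}$, on $[r]$, and at $*$. This proves statement 1.

*Optimal variance.* Set $z_{a_s}=-2^s$, $z_{u_s}=z_{v_s}=2^s$ and $(z_1,\dots,z_r)^\top=2^t\mathbf A^{-1}\boldsymbol e_q$. Choose $z_*$ so that $z(H)=0$. Set $z_j=1/b$ on $B_1\cup B_2$ and $z_j=-1/b$ on $B_3$.

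Then $\boldsymbol z$ is a weight vector. It sums to 0 on each $S\in\mathcal F$, on each $H\setminus S$, and on $C_1,C_2,C_3$. Hence $\boldsymbol z^\top\mathbf V\boldsymbol z=(3/4+3/4+1/2)/b=2/b$, which proves statement 2.

*Moderate weights.* Let $\boldsymbol\omega$ be a weight vector with $\|\boldsymbol\omega\|_\infty\le\alpha_r$. We have
$$\omega_{a_{s+1}}-2\omega_{a_s}=\omega(\{u_s,v_s,a_{s+1}\})-\omega(\{a_s,u_s\})-\omega(\{a_s,v_s\}),$$
and, by telescoping,
$$\omega_{a_0}=2^{-t}\omega_{a_t}-\sum_{s=0}^{t-1}2^{-s-1}(\omega_{a_{s+1}}-2\omega_{a_s}).$$
Furthermore, $\omega_p=\sum_i(\mathbf A^{-1})_{p,i}\,\omega(Q_i)$, and the coefficient of largest absolute value in this sum is the $q$th. Consequently,
$$|\omega_{a_t}|\le|\omega(Q_q\cup\{a_t\})|+|\omega(Q_q)|\le|\omega(Q_q\cup\{a_t\})|+\sum_{i\ne q}|\omega(Q_i)|+\frac{|\omega_p|}{\alpha_r}.$$
Combining the three displays gives
$$|\omega_{a_0}|\le\sum_{S\in\mathcal F}y_S|\omega(S)|+2^{-t}.$$
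On the other hand, $\omega(C_1)+\omega(C_2)+\omega(C_3)=1+\omega_{a_0}$. Since $\boldsymbol\omega^\top\mathbf V\boldsymbol\omega=\sum_S\mu_S\,\omega(S)^2$, the Cauchy–Schwarz inequality yields
$$1-2^{-t}\le\sum_{i=1}^3|\omega(C_i)|+\sum_{S\in\mathcal F}y_S|\omega(S)|\le(4+4+2+2Y^2)^{1/2}(\boldsymbol\omega^\top\mathbf V\boldsymbol\omega)^{1/2}.$$
Thus $\boldsymbol\omega^\top\mathbf V\boldsymbol\omega\ge(15/16)^2/42>1/50$. □

**Proof of Theorem 5, statement 1.** For large $k$ we have $M\le m\le\log k$ and $m\log m\le(1/2-\varepsilon)\log k$. Therefore
$$L=m^2\alpha_m\le(\log k)^2k^{1/4-\varepsilon/2}.$$
By Lemma A.3, $\max_{j,\ell}|\widehat V_{j,\ell}-V_{j,\ell}|=\mathrm O_{\mathbb P}(m/\sqrt k)$. The quantity $\Delta$ in (A.4) is then $\mathrm O_{\mathbb P}((\log k)^5k^{-\varepsilon})$. In particular $|M/\widehat M-1|\le M\Delta\xrightarrow{\mathbb P}0$.

Apply the third statement of Lemma A.3 with $\eta=\varepsilon/4$, and take a union bound over $j$. Since $\|\widehat{\boldsymbol\omega}\|_1\le L$ and $\sqrt{kM}\,L\,k^{-3/4+\eta}\to0$, we get
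$$\sqrt{kM}\,(\widehat\gamma(\widehat{\boldsymbol\omega})/\gamma-1)=\sqrt M\,\widehat{\boldsymbol\omega}^\top\boldsymbol\xi+o_{\mathbb P}(1).$$
The vector $\boldsymbol\xi$ lies almost surely in the range of its covariance matrix $\mathbf V$, and $\mathbb E(\boldsymbol\xi^\top\mathbf V^+\boldsymbol\xi)\le m$. By (A.4) and the Cauchy–Schwarz inequality,
$$M\,\{(\widehat{\boldsymbol\omega}-\boldsymbol\omega^\star)^\top\boldsymbol\xi\}^2\le2M\Delta\ \boldsymbol\xi^\top\mathbf V^+\boldsymbol\xi=o_{\mathbb P}(1).$$
Finally, $\sqrt M\,\boldsymbol\omega^{\star\top}\boldsymbol\xi$ has variance 1 and is a sum of $n$ independent centered variables. Their fourth moments add up to at most $9M^2L^4/k$, which tends to 0. Conclude by Lyapunov's central limit theorem. □

**Proof of Theorem 5, statement 2.** We use two different conditionings, one for large weights and one for moderate weights.

*The distribution.* Choose $\delta>0$ such that $(1-3\delta)(1/2+\varepsilon)>1/2$. Use model (3) with the measure of Theorem 4 and $b=\lfloor\delta m\rfloor$. For large $n$, we have $M\ge\delta m/4$ and $8\le\theta\le m\le n/(2k)$. By (A.1), the distribution belongs to $\mathcal P_n$.

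We have $r=(1-3\delta+o(1))m$ and $m\log m\ge(1/2+\varepsilon+o(1))\log k$. By (5), there is $\eta>0$ such that, for large $n$,
$$\alpha_r^2/m^5\ge k^{1/2+\eta}. \tag{A.5}$$

Let $(S_i,\Xi_i,\Xi_i')$, $i\le n$, generate the data. Sort the $\Xi_i$ as $\Xi_{(1)}<\dots<\Xi_{(n)}$, and let $S_{(i)}$ be the pattern attached to $\Xi_{(i)}$. The $S_{(i)}$ are independent with law $\mu/\theta$, and we extend them to an infinite independent sequence with this law. Set
$$N_j(i)=\#\{i'\le i:j\in S_{(i')}\},\qquad T_j=\min\{i:N_j(i)=k+1\}.$$
When $T_j\le n$, the set $I_j$ consists of the observations whose sorted position $i$ satisfies $i<T_j$ and $j\in S_{(i)}$. Moreover,
$$\frac{k\widehat\gamma_j}\gamma=\sum_{i<T_j,\ j\in S_{(i)}}\log\frac{\Xi_{(T_j)}}{\Xi_{(i)}}=\sum_{i<T_j}\frac{N_j(i)}i\,E_i,\qquad E_i=i\log\frac{\Xi_{(i+1)}}{\Xi_{(i)}}. \tag{A.6}$$
By Rényi's representation, the $E_i$ are independent unit exponential variables. They are independent of the $\sigma$-field $\mathcal G_1$ generated by the patterns and the sorting permutation.

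*A likely event.* Let $i_0=\lfloor k\theta/2\rfloor$ and $g=\lfloor\sqrt k/m^3\rfloor$. Note that $g\ge1$ because $m\le k^{1/6}$. Consider the following events:

- (a) $i_0<T_j\le2k\theta$ for all $j$;
- (b) each pattern $S$ occurs at least $k\mu_S/4$ times among $S_{(1)},\dots,S_{(i_0)}$;
- (c) $|T_j-T_\ell|>g$ for all $j\ne\ell$.

The variable $N_j(i)$ is binomial with parameters $i$ and $1/\theta$. By Chebyshev's inequality, (a) fails with probability $\mathrm O(m/k)$. There are at most $16m^2$ patterns of positive mass, each of mass at least $1/(16m)$. By Chebyshev's inequality again, (b) fails with probability $\mathrm O(m^3/k)$.

For (c), fix $j\ne\ell$. The patterns that contain $j$ but not $\ell$ have total mass $1-G_{j,\ell}$. This is positive because $\mathbf G$ is positive definite, so it is at least $1/(16m)$.

Condition on the sequence $(\mathbb 1\{\ell\in S_{(i)}\})_{i\ge1}$, which determines $T_\ell$. Then $N_j(T_\ell)$ is a sum of two independent binomial variables. One of them has $T_\ell-k-1$ trials and success probability $(1-G_{j,\ell})/(\theta-1)\le1/2$. If $T_\ell>i_0$, it has at least $k\theta/4$ trials, and so its variance is at least $k/(128m)$.

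The atoms of a binomial law are bounded by the inverse of its standard deviation. Also, $|T_j-T_\ell|\le g$ implies $|N_j(T_\ell)-k-1|\le g$. Hence
$$\mathbb P(|T_j-T_\ell|\le g,\ T_\ell>i_0)\le(2g+1)\sqrt{128m/k}=\mathrm O(m^{-5/2}).$$
Since $m\to\infty$, a union bound shows that (a), (b) and (c) hold together with probability tending to 1.

*Large weights.* On (a), $\widetilde{\boldsymbol\omega}$ is determined by $\mathcal G_1$. By (A.6),
$$\frac{k\widehat\gamma(\widetilde{\boldsymbol\omega})}\gamma=\sum_i\frac{h(i)}i\,E_i,\qquad h(i)=\sum_{\ell=1}^m\widetilde\omega_\ell\,N_\ell(i)\,\mathbb 1\{i<T_\ell\}.$$
Suppose that (a) and (c) hold and that $|\widetilde\omega_j|=\|\widetilde{\boldsymbol\omega}\|_\infty>\alpha_r$. For $1\le s\le g$, compare the positions $i=T_j-s$ and $i'=T_j+s-1$, which both lie in $[1,3km]$.

The term $\ell=j$ of $h$ is at least $|\widetilde\omega_j|(k-g)$ in absolute value at $i$, and it vanishes at $i'$. For $\ell\ne j$, the indicator takes the same value at $i$ and $i'$ by (c), and $N_\ell$ changes by at most $2g$. Therefore, for large $n$,
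$$|h(i)-h(i')|\ge|\widetilde\omega_j|(k-2gm)\ge\alpha_rk/2 .$$
It follows that $h(i)^2+h(i')^2\ge\alpha_r^2k^2/8$. Summing over $s$ and using (A.5), we find that the variance of $k\widehat\gamma(\widetilde{\boldsymbol\omega})/\gamma$ given $\mathcal G_1$ is
$$\sum_i\frac{h(i)^2}{i^2}\ge\frac{g\,\alpha_r^2}{72m^2}\ge\frac{\sqrt k\,\alpha_r^2}{144m^5}\ge\frac{k^{1+\eta}}{144}.$$
Lemma A.2, applied conditionally on $\mathcal G_1$, gives
$$\mathbb P\left(\sqrt k\,|\widehat\gamma(\widetilde{\boldsymbol\omega})-\gamma|\le\gamma x,\ \ \|\widetilde{\boldsymbol\omega}\|_\infty>\alpha_r,\ \text{(a)},\ \text{(c)}\right)\le24x\,k^{-\eta/2}. \tag{A.7}$$

*Moderate weights.* Let $K$ be the set of the original indices of the $i_0$ smallest $\Xi_i$. Let $\mathcal G_2$ be generated by $K$, by $S_1,\dots,S_n$, and by the $\Xi_i$ with $i\notin K$. Given $\mathcal G_2$, the variables $E_i'=\log(\Xi_{(i_0+1)}/\Xi_i)$, $i\in K$, are independent unit exponentials.

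The events (a) and (b) belong to $\mathcal G_2$. On (a), the sets $I_j$, the thresholds $\Xi_{(T_j)}$ and the vector $\widetilde{\boldsymbol\omega}$ are all determined by $\mathcal G_2$. The first expression in (A.6) then shows that
$$\frac{k\widehat\gamma(\widetilde{\boldsymbol\omega})}\gamma=\sum_{i\in K}\widetilde\omega(S_i)\,E_i'+\text{a term determined by }\mathcal G_2 .$$
If also (b) holds and $\|\widetilde{\boldsymbol\omega}\|_\infty\le\alpha_r$, Theorem 4 bounds the conditional variance from below:
$$\sum_{i\in K}\widetilde\omega(S_i)^2\ge\frac k4\,\widetilde{\boldsymbol\omega}^\top\mathbf V\widetilde{\boldsymbol\omega}\ge\frac k{200}.$$
Lemma A.2, applied conditionally on $\mathcal G_2$, gives
$$\mathbb P\left(\sqrt k\,|\widehat\gamma(\widetilde{\boldsymbol\omega})-\gamma|\le\gamma x,\ \ \|\widetilde{\boldsymbol\omega}\|_\infty\le\alpha_r,\ \text{(a)},\ \text{(b)}\right)\le2\sqrt{200}\,x\le30x. \tag{A.8}$$
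Adding (A.7), (A.8) and the probability that one of (a), (b), (c) fails proves the announced bound. The last assertion follows because $M\to\infty$. □
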